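# How Many Output Weights of a Neural Network Must Be Negative?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks with one hidden layer that are obtained from polynomial approximation tend to have output weights of alternating sign. We ask how many negative output weights are needed to approximate all 1-Lipschitz functions on $[0,1]^d$ uniformly within $\varepsilon$ when positive ones are free. For the exponential activation function the number is of order $\varepsilon^{-d}$, as large as the whole hidden layer. For the convex half of the logistic function and for the softplus function it is exactly $d$ for all small $\varepsilon$, and the order of approximation $O(N^{-1/d})$ in the total number $N$ of neurons is retained. For the rectifier and $d\ge3$ it is $\varepsilon^{-(d+4)/4+o(1)}$. The lower bounds make no assumption on the number of positive weights or on the size of any weight.**

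***Index Terms*—Exponential sums, nearly exponential activation function, negative output weights, order of uniform approximation, Radon transform, rectifier.**

## I. Introduction

### A. Background

Ritter [11] calls an activation function *nearly exponential* if affine changes of both axes bring it uniformly close to $e^t$ on the negative half line. By way of exponential polynomials, he shows that $N$ such neurons approximate Lipschitz functions of $d$ variables with error $O(N^{-1/d})$. He observes that the output weights of his networks may alternate in sign and, separately, that his construction needs only the convex part of a sigmoid [11, Section III-C]. The two observations are related, since a network of convex neurons is convex unless some output weight is negative. This raises the question of *how many* negative output weights are necessary.

The known results count all neurons alike. Continuous nonpolynomial activation functions give density [6]. The order $O(N^{-1/d})$ holds for smooth nonpolynomial ones [7] and also for the rectifier $t_+=\max(t,0)$ [13], [17]. The resulting bound on the number of negative weights is $O(\varepsilon^{-d})$ in all these cases, and we know of no better one in the literature.

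Signs have been studied for other purposes. Nonnegative weights are imposed in order to obtain convex networks [1]. Wang *et al.* [16] show that monotone networks without any negative weight are not universal. The number of negative output weights serves as a complexity parameter for learning rectifier networks in [5], and exponential sums with one negative coefficient are used in optimization [3]. The closest algebraic work is that of Reznick [10], who counts the negative coefficients needed to write a binary form as a combination of even powers.

Table I shows our answers. The softplus function is nearly exponential, and it has the rectifier as a second scaling limit. It thus behaves very differently from both of its limits. The last line of the table is the main result. For large $d$, it is roughly the fourth root of the bound quoted above.

**TABLE I.** Negative output weights necessary and sufficient for a small error $\varepsilon$ on the 1-Lipschitz functions

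| activation function | number |
|---|---|
| $e^t$ | of order $\varepsilon^{-d}$ |
| logistic function, $\tanh$, GELU, SiLU | $0$ |
| logistic function on $t<0$; softplus $\ln(1+e^t)$ | exactly $d$ |
| $t_+$, for $d\ge3$ | $\varepsilon^{-(d+4)/4+o(1)}$ |

### B. Outline

Section II treats exponential sums by means of the inertia of a Hankel matrix. Section III shows that, for a smooth activation function, the answer is governed by the last even derivative of constant sign; see Theorem 3.2. Section IV deals with the rectifier. The upper bound in Theorem 4.1 is short, and most of the section is spent on proving that its exponent is optimal. Section V states the construction as an algorithm.

### C. Notation

Let $\sigma$ be a continuous function on an open interval $I$. A *network of type $\sigma$* is a finite sum
$$g(x)=a_0+\sum_{u\in U}a_u\,\sigma(w_u\cdot x+b_u),\tag{1}$$
where $w_u\in\mathbf R^d$ and $w_u\cdot x+b_u\in I$ for all $x\in[0,1]^d$. The unit $u$ is *negative* if $a_u<0$. We write $\mathcal N^\sigma_m$ for the set of networks with at most $m$ negative units and any number of others. With $d_\infty$ denoting uniform distance on $[0,1]^d$, put
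$$e_m(\sigma)=\sup\{d_\infty(f,\mathcal N_m^\sigma): f\text{ is 1-Lipschitz}\}.$$
The Euclidean norm is $|\cdot|$, the ball of radius $r$ about the origin is $B_r$, and $\omega(f,\cdot)$ is the modulus of continuity. Positive constants $c,C$ depend only on $d$ unless stated otherwise. We fix an even function $\phi\in C_c^\infty(-2,2)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$, and put $\phi_\ell(t)=\ell^{-1}\phi(t/\ell)$.

## II. Exponential Sums with Few Negative Coefficients

The kernel $g(x+x')$ of a short exponential sum has small rank, which links such sums to bilinear approximation; cf. [15]. We use the inertia of this kernel in place of its rank.

*Theorem 2.1:* For all $m\ge1$, we have $c\,m^{-1/d}\le e_m(\exp)\le C\,m^{-1/d}$.

*Proof:* By [11, Proposition 2.2], a 1-Lipschitz function lies within $C/(n+2)$ of the exponential sums with $(n+1)^d$ terms. This gives the upper bound.

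For the lower bound, choose an odd prime $p$ with $4(m+1)\le(p-1)^d\le Cm$, and let $\chi$ be the Legendre symbol modulo $p$. The symmetric matrix $H=(\chi(i+j))_{0\le i,j<p}$ has trace $0$ and satisfies $H^2=p\,\mathrm{Id}-\mathbf 1\mathbf 1^T$. Hence it has each of the eigenvalues $\pm\sqrt p$ with multiplicity $(p-1)/2$. The values
$$f\Big(\frac{k}{2p}\Big)=\frac1{4p}\prod_{i=1}^d\chi(k_i),\qquad k\in\{0,\dots,2p-2\}^d,$$
extend to a 1-Lipschitz function $f$ on the cube.

Let $g\in\mathcal N_m^{\exp}$. Let $F$ and $G$ be the matrices of the values of $f$ and $g$ at the points $(k+k')/(2p)$, where $k,k'\in\{0,\dots,p-1\}^d$. Then $F=H^{\otimes d}/(4p)$ has the eigenvalue $-p^{d/2}/(4p)$ with multiplicity $(p-1)^d/2$. Each term of (1) contributes to $G$ a semidefinite matrix of rank at most one, with the sign of its coefficient. So $G$ has at most $m+1$ negative eigenvalues.

By the Hoffman–Wielandt inequality [4], the Frobenius distance of two symmetric matrices is at least the Euclidean distance of their ordered spectra. Therefore
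$$p^{2d}\,\|f-g\|_\infty^2\ge\frac{(p-1)^d}{4}\cdot\frac{p^d}{16p^2},$$
and $\|f-g\|_\infty\ge c/p$. □

## III. Networks with Smooth Activation Functions

### A. Even Derivatives of Constant Sign

In this section, $\sigma\in C^\infty(I)$ is not a polynomial. Let $r=r(\sigma)$ be the supremum of all $j\ge1$ such that $\sigma^{(2j)}$ does not change sign on $I$. If there is no such $j$, put $r=0$. For finite $r$, let $Z_r$ be the set of vectors of $d$ nonnegative integers with sum at most $r$. It has $\binom{r+d}{r}$ elements.

*Lemma 3.1:* A nonnegative polynomial on $\mathbf R^d$ of degree at most $2r$ that vanishes on $Z_r$ is zero.

*Proof:* We use induction on $d+r$, the cases $d=0$ and $r=0$ being trivial. By induction the polynomial vanishes on the hyperplane $w_d=0$. Being nonnegative, it is divisible by $w_d^2$. The quotient is nonnegative, has degree at most $2r-2$, and vanishes on a translate of $Z_{r-1}$. □

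Part a) of the next theorem is the catalecticant argument of [10] in analytic form. Part b) uses the familiar passage to small input weights [6], [7], [11].

*Theorem 3.2:*

a) If $j\ge1$, $\sigma^{(2j)}$ does not change sign, and $m<\binom{j+d-1}{j}$, then $\mathcal N_m^\sigma$ is not dense in $C([0,1]^d)$.

b) Let $r<\infty$ and $n\ge1$. Every continuous $f$ has distance at most $C\omega(f,1/n)$ from the set of networks that have fewer than $\binom{n+d}{d}$ units, at most $\binom{r+d}{r}-1$ of them negative.

*Proof:* a) Passing to $-\sigma$ if necessary, assume $\sigma^{(2j)}\ge0$. Let $g\in\mathcal N_m^\sigma$. A count of dimensions gives a real form $P$ of degree $j$ that vanishes at $w_u$ for every negative unit $u$. Normalize it by $\int_SP^2=1$, where $S$ is the unit sphere. Then $P(\partial)^2g\ge0$.

The function $f(x)=-\int_S(v\cdot x)^{2j}dv/(2j)!$ does not depend on $g$, and $P(\partial)^2f=-1$. For a fixed smooth probability density $\varphi$ with compact support in the open cube, we obtain
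$$1\le\int(g-f)\,P(\partial)^2\varphi\le C_{d,j}\|g-f\|_\infty .$$

b) By Jackson's theorem [11, Theorem 2.1], it suffices to approximate each polynomial of total degree at most $n$ arbitrarily well. Let $V$ be the space of these polynomials without constant term, and put
$$v_{w,b}(x)=\sum_{i=1}^n\sigma^{(i)}(b)\frac{(w\cdot x)^i}{i!}\in V .$$
Choose $b_0$ with $\sigma^{(i)}(b_0)\ne0$ for $1\le i\le 2r$. This is possible because the lower derivatives have finitely many zeros on an interval where $\sigma^{(2r)}\neq0$. We claim that $V$ is generated as a convex cone by the vectors
$$v_{w,b}\quad(w\in\mathbf R^d,\ b\in I)\qquad\text{and}\qquad -v_{w,b_0}\quad(w\in Z_r\setminus\{0\}).\tag{2}$$

Otherwise some linear functional $L\ne0$ is nonnegative on all of them. Write $L(v_{w,b})=\sum_i P_i(w)\sigma^{(i)}(b)$, where $P_i$ is a form of degree $i$. Since powers of linear forms span $V$, there is a largest $k$ with $P_k\ne0$. Dilating $w$ gives $P_k(w)\sigma^{(k)}(b)\ge0$ for all $w$ and $b$. Neither factor vanishes identically, so neither changes sign. Hence $k$ is even and $k\le2r$. Now $w\mapsto L(v_{w,b_0})$ is a nonzero, nonnegative polynomial of degree at most $2r$ that vanishes on $Z_r$. This contradicts Lemma 3.1 and proves the claim.

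Finitely many of the vectors (2) already generate $V$. By Carathéodory's theorem, each element of $V$ is a nonnegative combination of linearly independent ones among them, so the coefficients are bounded by a fixed multiple of its norm. Given $p\in V$ and a small $\alpha>0$, apply this to $p(x/\alpha)$. We get
$$p(x)=\sum_u a_u v_{w_u,b_u}(\alpha x),\qquad a_u=O(\alpha^{-n}),$$
with at most $\dim V$ terms, of which at most $\#Z_r-1$ are negative. By Taylor's formula,
$$\sum_ua_u\big(\sigma(\alpha w_u\cdot x+b_u)-\sigma(b_u)\big)=p(x)+O(\alpha).$$
Let $\alpha\to0$. □

### B. Exact Values

Let $m(\sigma)$ be the least $m$ for which $\mathcal N_m^\sigma$ is dense. For $d\ge2$, Theorem 3.2 shows that $m(\sigma)$ is finite if and only if $r(\sigma)$ is finite. For $r=0$ it gives $m(\sigma)=0$, and for $r=1$ both of its bounds equal $d$.

*Corollary 3.3:*

a) Let $I=\mathbf R$ and $|\sigma(t)|=O(t^2)$ at infinity. Then $m(\sigma)=d$ if $\sigma$ is convex or concave, and $m(\sigma)=0$ otherwise.

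b) For the logistic function on $(-\infty,0)$, we have $m(\sigma)=d$.

c) For the logistic function on $(-\infty,-j\ln4)$, $j\ge1$, we have $m(\sigma)\ge\binom{j+d-1}{j}$.

In a) and b), networks with $N$ units, at most $m(\sigma)$ of them negative, approximate Lipschitz functions with error $O(N^{-1/d})$.

*Proof:* a) For $j\ge2$, integration by parts gives $\int\sigma^{(2j)}(t)\phi(t/A)\,dt=O(A^{3-2j})\to0$ as $A\to\infty$. So $\sigma^{(2j)}$ changes sign, and $r\le1$.

b) Here $\sigma''>0$. For $j\ge2$, the nonzero function $\sigma^{(2j-2)}$ tends to $0$ at both ends of the half line, so it is neither convex nor concave. Thus $r=1$.

c) On this interval, $\sigma^{(2j)}(t)=\sum_{k\ge1}(-1)^{k+1}k^{2j}e^{kt}$ is an alternating series with strictly decreasing terms. Hence it is positive. □

## IV. Networks of Rectifiers

### A. The Order of Approximation

*Theorem 4.1:* Let $\sigma(t)=t_+$ and $d\ge3$. For every $\eta>0$ there is $c_{d,\eta}>0$ such that, for all $m\ge1$,
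$$c_{d,\eta}\,m^{-4/(d+4)-\eta}\le e_m(\sigma)\le C\,m^{-4/(d+4)} .$$
The upper bound holds for $d=1,2$ as well.

The upper bound combines two classical devices. One is the second Fourier moment, as in Breiman [2]. The other is the addition of a large quadratic, which parallels the fact that a smooth symmetric convex body becomes a zonoid when a large ball is added [12, Section 3.5].

*Proof of the upper bound:* Extend a 1-Lipschitz function $f$ by reflections to an even, 2-periodic function, and convolve it with a product of Jackson kernels. This gives a 1-Lipschitz function
$$f_n(x)=\sum_{\xi\in\pi\{-n,\dots,n\}^d}c_\xi\cos(\xi\cdot x),\qquad\|f-f_n\|_\infty\le C/n .$$
By Parseval's identity $\sum c_\xi^2|\xi|^2\le1$, so $M:=\sum|c_\xi||\xi|^2\le Cn^{1+d/2}$. Diagonalize the quadratic form
$$\tfrac12\sum_\xi|c_\xi|(\xi\cdot x)^2=\sum_{i=1}^d\mu_i(v_i\cdot x)^2,\tag{3}$$
where $|v_i|=1$, $\mu_i\ge0$, and $\sum\mu_i=M/2$. Then
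$$f_n(x)=\sum_\xi\Big(c_\xi\cos(\xi\cdot x)+\tfrac12|c_\xi|(\xi\cdot x)^2\Big)-\sum_{i=1}^d\mu_i(v_i\cdot x)^2.\tag{4}$$

Every summand in either sum is a convex function of one variable $v\cdot x$, $|v|=1$, which ranges over an interval of length at most $\sqrt d$. The suprema of their second derivatives add up to at most $3M$. Replace each summand by its piecewise linear interpolant with $\lfloor m/d\rfloor$ equidistant interior knots. The total error is at most $CM/m^2$.

On the cube, an affine function is a constant plus one positive unit. So only the $d$ squares give negative units, at most $m$ in all. Hence $e_m\le C/n+Cn^{1+d/2}/m^2$. Take $n=\lceil m^{4/(d+4)}\rceil$. □

For the lower bound we view the output weights as a measure on hyperplanes. If the network is bounded, the density of this measure in the offset variable is at most about $m^2$ at unit scale. We show that, for most slopes, the bound survives with a controlled error down to the scale $1/n$. We then exhibit a bounded function of frequency about $n$ that requires the density $n^{(d+4)/2}$ at that scale.

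### B. Networks as Measures on Hyperplanes

From now on, $g$ is a network of rectifiers with at most $m$ negative units, and $|g|\le1$ on $B:=B_{60\sqrt d}$. We normalize $|w_u|=1$ and denote the hyperplane $w_u\cdot x+b_u=0$ by $H_u$.

Write $x=(z,y)\in\mathbf R^{d-1}\times\mathbf R$. If $w_{u,d}\ne0$, then $H_u$ has an equation $y+s_u\cdot z=t_u$, and we call $s_u$ its *slope*. Summing over these units, put
$$\rho=\sum_ua_u|w_{u,d}|\,\delta_{(s_u,t_u)},\qquad \mathcal Rh(s,t)=\int h(z,t-s\cdot z)\,dz .$$
For each $z$, the second derivative of $g(z,\cdot)$ is the image of $\rho$ under $(s,t)\mapsto t-s\cdot z$. For $h\in C_c^\infty$ we have the usual link with the Radon transform, cf. [9]:
$$\int g\,\partial_y^2h=\sum_ua_uw_{u,d}^2\int_{H_u}h=\langle\rho,\mathcal Rh\rangle.\tag{5}$$

Negative units will be removed by the following multiplier. Given $k\ge1$ and at most $k$ real numbers, there is a smooth $2\pi$-periodic function $G$ that vanishes at all of them and satisfies
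$$G\ge0,\qquad \frac1{2\pi}\int_0^{2\pi}G=1,\qquad |G^{(j)}|\le C_jk^j\quad(j\ge0).\tag{6}$$
To obtain it, delete from the circle the $1/k$-neighborhoods of the points, mollify the indicator of the remainder at scale $1/(2k)$, and normalize.

The weights $a_u$ may be arbitrarily large, so we first need a crude bound that lets us discard small errors. Its proof is in the spirit of Turán's power sum method [8, ch. 5].

*Lemma 4.2:* Let $E$ be a smooth function on the manifold of hyperplanes that vanishes on those missing $B_{20}$. Then
$$\Big|\sum_ua_uE(H_u)\Big|\le Cm^7\|E\|_{C^{d+3}}.$$

*Proof:* By a partition of unity and a permutation of coordinates, we may assume that $|w_d|\ge1/(2\sqrt d)$ on the support of $E$. The sum is then $\langle\rho,\Phi\rangle$, where $\Phi=E/|w_d|$ is supported in $|s|\le2\sqrt d$, $|t|\le40\sqrt d$.

Choose $|z_0|\le1$ and $y_\pm\in\pm[50\sqrt d,50\sqrt d+1]$ at random. With positive probability, no hyperplane of a negative unit comes within $2\tau$ of either point $x_\pm=(z_0,y_\pm)$, where $\tau=c/m\le1$.

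Apply the identity $\int g\,\Delta\varphi=\sum a_u\int_{H_u}\varphi$ to a bump $\varphi\ge0$ that is supported within $2\tau$ of $x_\pm$ and equals $1$ within $3\tau/2$. The left side is at most $C\tau^{d-2}$, and no term on the right is negative. So the units whose hyperplanes come within $\tau$ of $x_\pm$ have total weight at most $Cm$. Delete them. This changes our sum by at most $Cm\|E\|_\infty$ and leaves a network bounded by $Cm$ on $B$.

Translate $z_0$ to $0$, and let $\rho'$ be the part of the remaining measure with $y_-<t<y_+$. This strip contains the support of $\Phi$. As $z$ ranges over $|z|\le\tau/2$, no knot $t_u-s_u\cdot z$ comes within $\tau/2$ of $y_\pm$. Hence the knots between $y_-$ and $y_+$ are always those of $\rho'$. Testing the second $y$-derivative of the network against $e^{-i\omega y}$ times a cutoff gives $\widehat{\rho'}(-\omega z,\omega)$. Therefore
$$|\widehat{\rho'}(\zeta,\omega)|\le Cm(|\omega|+m)^2\qquad\text{if }|\zeta|\le\tau|\omega|/2.\tag{7}$$

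Now let $(\zeta,\omega)$ be arbitrary and put $\lambda=4(1+|\zeta|+|\omega|)/\tau$. Take $G(\theta)=\sum\gamma_je^{-ij\theta}$ as in (6), vanishing at $\lambda t_u$ for all negative units. Then $\gamma_0=1$ and $|\gamma_j|\le Cm^4/j^4$. The measure $G(\lambda t)\rho'$ is nonnegative, so its Fourier transform is largest in modulus at the origin:
$$\Big|\sum_j\gamma_j\widehat{\rho'}(\zeta,\omega+j\lambda)\Big|\le\sum_j\gamma_j\widehat{\rho'}(0,j\lambda).$$
Estimate (7) applies to every term except the one with $j=0$ on the left. It follows that
$$|\widehat{\rho'}(\zeta,\omega)|\le Cm^5\lambda^2\le Cm^7(1+|\zeta|+|\omega|)^2 .$$
Fourier inversion of $\Phi$ completes the proof. □

### C. Oscillating and Nonnegative Test Functions

Fix an integer $J\ge8$ and a number $0<\delta\le1/(4J)$. Let $n$ be a large real parameter, and let
$$q=n^{1/J},\qquad T=n^\delta,\qquad 1\le m\le n^{(d+4)/4}.$$
Constants may now depend on $d$, $J$, $\delta$, and orders of differentiation, but not on $n$, $m$, or $g$. We write $X\preceq Y$ if $X\le CT^\kappa Y$ with an exponent $\kappa$ that depends on $d$ and $J$ only.

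A number is *negligible* if it is $O(n^{-A})$ for every $A$. A function is negligible on a set if each of its derivatives, multiplied by any fixed polynomial, is uniformly negligible there. By Lemma 4.2, $\langle\rho,\Phi\rangle$ is negligible whenever $\Phi$ is negligible and supported in $|s|\le1$, $|t|\le20$.

In what follows, $\hat\Phi(s,\omega)$ is the Fourier transform of $\Phi(s,t)$ in $t$ alone. Suppose that $\hat\Phi$ is smooth with compact support in $\{|s|\le1,\ \omega\ne0\}$. Then
$$h_\Phi(z,y)=(2\pi)^{-d}\iint\hat\Phi(s,\omega)\,|\omega|^{d-1}e^{i\omega(y+s\cdot z)}\,ds\,d\omega\tag{8}$$
is the Schwartz function whose Fourier transform at $(\omega s,\omega)$ is $\hat\Phi(s,\omega)$. Hence $\mathcal Rh_\Phi=\Phi$.

*Lemma 4.3:* If $h_\Phi$ is negligible outside $B_5$, then
$$\langle\rho,\phi(t/10)\Phi\rangle-\int_{B_5}g\,\partial_y^2h_\Phi$$
is negligible.

*Proof:* Put $h=h_\Phi$ and $\chi(x)=\phi(|x|/5)$. By (5), the difference equals $\sum a_uE(H_u)$ up to a negligible amount, where
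$$\begin{aligned}E(H)&=|w_d|\,\phi(t/10)\Phi-w_d^2\int_H\chi h\\&=|w_d|\,(\phi(t/10)-1)\,\mathcal Rh+w_d^2\int_H(1-\chi)h .\end{aligned}$$
The first line shows that $E$ vanishes on hyperplanes missing $B_{20}$. The second shows that $E$ is negligible, since hyperplanes with $|s|\le1$ and $|t|\ge10$ miss $B_5$. Apply Lemma 4.2. □

Let $1/n\le\ell\le1$ and $1/\ell\le\Lambda\le n^{d+2}$. We say that $\Phi$ is *of class $(\ell,\Lambda)$* if it is supported in $|s|\le1$, $|t|\le2\ell$ and
$$|\partial_s^\alpha\partial_t^j\Phi|\le C_{\alpha,j}\,\ell^{-|\alpha|}\Lambda^j\qquad\text{for all }\alpha,j.$$
We abbreviate
$$W(\ell,\Lambda)=\ell^{-(d-1)/2}\big(\Lambda^2+\Lambda^{3/2}/\ell\big).$$

*Lemma 4.4:* Let $\Phi$ be of class $(\ell,\Lambda)$, and suppose that $\hat\Phi$ is negligible for $|\omega|\le2T/\ell$. Then $|\langle\rho,\Phi\rangle|\preceq\ell\,W(\ell,\Lambda)$.

*Proof:* For $\lambda=2^iT/\ell<2T\Lambda$, $i\ge1$, define $\Phi_\lambda$ by
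$$\hat\Phi_\lambda=\big(\phi(\omega/\lambda)-\phi(2\omega/\lambda)\big)\hat\Phi .$$
The remainder $\Phi-\sum\Phi_\lambda$ contains only frequencies $|\omega|\le2T/\ell$ and $|\omega|\ge T\Lambda$. It is therefore negligible for $|t|\le20$. Since $\Phi=\phi(t/10)\Phi$, it remains to bound each $\langle\rho,\phi(t/10)\Phi_\lambda\rangle$.

Let $h=h_{\Phi_\lambda}$. Each integration by parts in $s$ in (8) gains a factor $C/(\ell\lambda|z|)$. Integrating in $\omega$ first gives instead $h=\int\Psi(s,y+s\cdot z)\,ds$, where $\Psi$ is the convolution in $t$ of $\Phi$ with $\lambda^dK(\lambda t)$ for a fixed Schwartz function $K$. So $h$ also decreases rapidly in $\lambda(|y|-|z|-2\ell)_+$. Both statements hold for the derivatives of $h$ as well. As $\ell\lambda\ge T$, the function $h$ is negligible outside
$$\Omega=\{|z|\le T/(\ell\lambda),\ |y|\le3\ell+|z|\}\subset B_5 .$$

We have $|\Omega|\preceq(\ell\lambda)^{1-d}(\ell+1/(\ell\lambda))$. By Plancherel's theorem,
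$$\|\partial_y^2h\|_2\le C\lambda^{2+(d-1)/2}\|\Phi\|_2\le C\lambda^{2+(d-1)/2}\ell^{1/2}.$$
The Cauchy–Schwarz inequality gives $\int_\Omega|\partial_y^2h|\preceq\ell\,W(\ell,\lambda)$. Apply Lemma 4.3 and sum over $\lambda$. □

The next lemma says that $\rho$ is almost nonnegative where there are few negative units. Distances between slopes are measured in the maximum norm.

*Lemma 4.5:* Let $\Phi\ge0$ be of class $(\ell,T/\ell)$, and let $1\le k\le n^d$. Suppose that, for every $(s,t)$ in the support of $\Phi$, at most $k$ negative units have a slope within $2\ell$ of $s$. Then
$$-\langle\rho,\Phi\rangle\preceq\ell\,W(\ell,k/\ell).$$

*Proof:* Fix a smooth $\vartheta\ge0$, supported in $[-1,1]^{d-1}$, whose integer translates add up to $1$. Put $\lambda=T^2/\ell$. Consider the $p\in\mathbf Z^{d-1}$ for which the cube $\ell(p+[-1,1]^{d-1})$ meets the projection of the support of $\Phi$. For each of them take $G_p$ as in (6), vanishing at $\lambda t_u$ for the at most $k$ negative units with a slope in that cube. Put
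$$G(s,t)=\sum_p\vartheta(s/\ell-p)\,G_p(\lambda t).$$
The function $\Phi G$ is nonnegative and vanishes at all negative units, so $\langle\rho,\Phi G\rangle\ge0$.

The function $\Phi(1-G)$ is of class $(\ell,k\lambda)$. Each $1-G_p$ has mean zero and Fourier coefficients of modulus at most $1$. Hence the transform of $\Phi(1-G)$ is a combination of the translates $\hat\Phi(s,\omega-j\lambda)$ with $j\ne0$. For $|\omega|\le2T/\ell$ these are $O((|j|T)^{-A})$ for every $A$, and so are their derivatives. Lemma 4.4 now bounds $|\langle\rho,\Phi(1-G)\rangle|$ as required. □

### D. Passing to Small Scales

Fix a smooth function $\Theta_0\not\equiv0$ with $0\le\Theta_0\le1$ and support in $1/2\le|s|\le1$.

*Proposition 4.6:* Let $d\ge3$. There is a smooth function $\Theta$ that vanishes at the slopes of all negative units and satisfies
$$0\le\Theta\le\Theta_0,\qquad|\partial^\alpha\Theta|\le C_\alpha n^{|\alpha|},\qquad\int(\Theta_0-\Theta)\le C/T,$$
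and
$$\langle\rho,\Theta(s)\phi_{1/n}(t)\rangle\preceq q^{2d}m^2+q^{-1}n^{(d+4)/2}.\tag{9}$$

*Proof:* i) *Removal of crowded slopes.* For $0\le j\le J$, put $\ell_j=q^{-j}$ and $k_j=Tm\ell_j^{d-1}$. Call $p\in\mathbf Z^{d-1}$ *good at level $j$* if at most $k_j$ negative units have a slope within $3\ell_j$ of $\ell_jp$. For $j\ge1$, define
$$\Theta_j(s)=\Theta_{j-1}(s)\sum_{p\text{ good at level }j}\vartheta(s/\ell_j-p),$$
and let $\Theta=\Theta_J$. Then $|\partial^\alpha\Theta_j|\le C_\alpha\ell_j^{-|\alpha|}$. At most $7^{d-1}m/k_j$ points fail to be good at level $j$, so $\int(\Theta_{j-1}-\Theta_j)\le14^{d-1}/T$.

For all $j\ge0$, at most $k_j$ negative units have a slope within $2\ell_j$ of any given point of the support of $\Theta_j$. Since $d\ge3$, we have $k_J\le Tn^{-1/4}<1$. This proves every assertion except (9). Put
$$D_j=\langle\rho,\Theta_j(s)\phi_{\ell_j}(t)\rangle .$$

ii) *The unit scale.* Let $G(t)$ be a function (6) evaluated at $T^2t$, chosen so that $G(t_u)=0$ for all negative units. As in the proof of Lemma 4.5, $|\langle\rho,\Theta_0\phi(1-G)\rangle|\preceq m^2$. Since $G\rho\ge0$, we also have
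$$\langle\rho,\Theta_0\phi G\rangle\le\langle\rho,\phi G\rangle=\int g(0,y)(\phi G)''(y)\,dy\preceq m^2 .$$
Thus $D_0\preceq m^2$.

iii) *One step.* Let $j<J$, $\ell=\ell_j$, and $\ell'=\ell/q$. Let $\psi_0$ be the function with Fourier transform $\phi(\omega\ell/(2T))\,\widehat{\phi_{\ell'}}(\omega)$. Its $i$th derivative is $O((T/\ell)^{i+1})$, and it is negligible for $|t|\ge\ell/2$. Put $\psi=\phi(2t/\ell)\psi_0$. Then $\psi\le C_0T\phi_\ell$ for some constant $C_0$, and the transform of $\phi_{\ell'}-\psi$ is negligible for $|\omega|\le2T/\ell$. We use the identity
$$\begin{aligned}\Theta_{j+1}\phi_{\ell'}={}&C_0T\,\Theta_j\phi_\ell+\Theta_j(\phi_{\ell'}-\psi)\\&-\Theta_j(C_0T\phi_\ell-\psi)-(\Theta_j-\Theta_{j+1})\phi_{\ell'}.\end{aligned}\tag{10}$$

The second term on the right is $1/\ell'$ times a function of class $(\ell,q/\ell)$. By Lemma 4.4, its contribution to $D_{j+1}$ is $\preceq qW(\ell,q/\ell)$. As $\ell\ge q/n$ and $q\le\sqrt n$, we have
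$$qW(\ell,q/\ell)=q^3\ell^{-(d+3)/2}+q^{5/2}\ell^{-(d+4)/2}\le2q^{-1}n^{(d+4)/2}.$$

The two subtracted functions in (10) are nonnegative and vanish off the support of $\Theta_j$. If $k_j<1$, they vanish at all negative units, so subtracting them does not increase $D_{j+1}$.

Suppose that $k_j\ge1$. The first of them is $T/\ell$ times a function of class $(\ell,T/\ell)$. The second is $1/\ell'$ times a function of class $(\ell',T/\ell')$. By Lemma 4.5, their contributions are $\preceq W(l,k_j/l)$ with $l=\ell$ and $l=\ell'$, respectively. In both cases $k_j/l\le Tq^{d-1}ml^{d-2}$, whence
$$W(l,k_j/l)\preceq q^{2d-2}\big(m^2l^{(3d-7)/2}+m^{3/2}l^{d-7/2}\big)\preceq q^{2d}m^2 .$$
The last step uses $d\ge3$ and the inequality $1/l\le qTm$, which follows from $k_j\ge1$.

We have shown that
$$D_{j+1}-C_0TD_j\preceq q^{2d}m^2+q^{-1}n^{(d+4)/2}.$$
Iterating $J$ times gives (9). □

### E. A Function That Needs Many Negative Units

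*Proof of the lower bound in Theorem 4.1:* Put $\lambda=Tn$. Fix a Schwartz function $\beta\not\equiv0$ whose Fourier transform is real and supported in $[1,2]$. For $\theta\in\{\Theta_0,\Theta\}$, define
$$\Phi_\theta(s,t)=\theta(s)\,e^{i\lambda|s|^2/2}\,\lambda\beta(\lambda t),\qquad F_\theta=\lambda^{-(d+4)/2}\,\partial_y^2h_{\Phi_\theta}.$$

For $|z|\ge2$, the phase $\lambda|s|^2/2+\omega s\cdot z$ in (8) has an $s$-gradient of length at least $\lambda|z|/2$. Each integration by parts in $s$ then gains a factor $Cn/(\lambda|z|)=C/(T|z|)$. For $|y|\ge|z|+1$, we integrate by parts in $\omega$. It follows that $h_{\Phi_\theta}$ is negligible outside $B_5$.

Plancherel's theorem gives, with a constant $c_\beta>0$,
$$\|F_\Theta\|_2^2=c_\beta\int\Theta^2,\qquad\int\overline{F_{\Theta_0}}F_\Theta=c_\beta\int\Theta_0\Theta,\qquad\int F_{\Theta_0}F_\Theta=0.\tag{11}$$
The last equality holds because both spectra lie in $\omega>0$.

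The function $F_{\Theta_0}$ does not depend on $g$. With $\xi=(\xi',\xi_d)=(\omega s,\omega)/\lambda$, it takes the form
$$F_{\Theta_0}(x)=\lambda^{d/2}\int A(\xi)\,e^{i\lambda(S(\xi)+x\cdot\xi)}d\xi,\qquad S(\xi)=\frac{|\xi'|^2}{2\xi_d^2},$$
where $A$ is a fixed smooth function of compact support. The Hessian determinant of $S$ is $-|\xi'|^2\xi_d^{-2d-2}$, which does not vanish on the support of $A$. An oscillatory integral with such a phase is $O(\lambda^{-d/2})$ uniformly in $x$ [14, ch. VIII, Theorem 1]. So $|F_{\Theta_0}|\le C$ and, likewise, $|\nabla F_{\Theta_0}|\le C\lambda$. Put $f=c_0\operatorname{Re}F_{\Theta_0}$, with a constant $c_0>0$ such that $|f|\le1/2$.

Suppose that a network $g$ with at most $m$ negative units satisfies $|g-f|\le c_1$ on $B$, where $c_1\le1/2$ is a small constant. Then $|g|\le1$ on $B$, and Proposition 4.6 provides $\Theta$. By (11) and the Cauchy–Schwarz inequality,
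$$\Big|\int_{B_5}gF_\Theta\Big|\ge c$$
if $c_1$ is small enough and $n$ is large.

On the other hand, $\Phi_\Theta$ is negligible for $|t|\ge1/n$, and the measure $\Theta\rho$ is nonnegative. Lemma 4.3 thus gives, up to negligible terms,
$$c\,\lambda^{(d+4)/2}\le|\langle\rho,\phi(nt)\Phi_\Theta\rangle|\le CT\,\langle\rho,\Theta\phi_{1/n}\rangle .$$
Together with (9), this yields
$$n^{(d+4)/2}\le CT^\kappa\big(q^{2d}m^2+q^{-1}n^{(d+4)/2}\big),\tag{12}$$
where $\kappa\ge1$ depends on $d$ and $J$ only.

Choose $\delta=1/(4J\kappa)$, so that $T^\kappa=q^{1/4}$. Given a large $m$, define $n$ by
$$m=n^{(d+4)/4-(d+1)/J}.$$
The right side of (12) is then $O(q^{-3/4}n^{(d+4)/2})$, a contradiction. So no such $g$ exists.

Finally, map $B$ into the unit cube by a similarity and divide $f$ by $C\lambda$. This produces a 1-Lipschitz function, and we obtain $e_m\ge c/\lambda\ge c\,n^{-1-1/J}$ for all large $m$. Since $J$ is arbitrary and $e_m$ is nonincreasing, the theorem follows. □

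### F. Comments

a) Let $d\ge3$ and $0<\alpha<(d+4)/2$. For the unit ball of the Hölder space $C^\alpha$, the same proofs give the order $m^{-4\alpha/(d+4)+o(1)}$. In the upper bound, a smooth periodic extension and de la Vallée-Poussin means give the error $Cn^{-\alpha}$ with $M\le Cn^{2+d/2-\alpha}$. In the lower bound, $\|f\|_{C^\alpha}\le C\lambda^\alpha$.

b) On any unit segment, a network in $\mathcal N_m^\sigma$ is convex on some piece of length $1/(m+1)$. A zigzag function therefore shows $e_m\ge c/m$ in every dimension, and this is the exact order for $d=1$. For $d=2$ we obtain only $c\,m^{-1}\le e_m\le C\,m^{-2/3}$.

## V. Algorithmic Implications

Like the constructions of [11], the one behind Theorem 4.1 needs no iterative training.

*Algorithm 5.1:*

i) Given $m$, put $n=\lceil m^{4/(d+4)}\rceil$ and compute the coefficients $c_\xi$ of the Jackson mean $f_n$.

ii) Diagonalize the $d\times d$ matrix of the quadratic form (3).

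iii) Interpolate each summand of (4) at $\lfloor m/d\rfloor$ equidistant interior knots and at the endpoints. The changes of slope are the output weights, and one further positive unit supplies the affine part.

The resulting network has $O(mn^d)$ units. Its negative units use only $d$ orthogonal directions and equally spaced offsets. Theorem 4.1 shows that, for $d\ge3$, no other placement of them improves the exponent, even if it depends discontinuously on the target function.

## VI. Discussion

The exponential function, the convex half of the logistic function, the softplus function, and the rectifier all attain the order $O(N^{-1/d})$ when every neuron is counted. Counting only the negative ones separates them. The many sign changes in Ritter's networks are forced by the passage to exponential sums. They are not forced by the restriction to the convex part of the sigmoid, which costs exactly $d$ negative weights.

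Three points remain open: the exponent for the rectifier in the plane, the removal of $\eta$ from Theorem 4.1, and the exact value of $m(\sigma)$ when $2\le r(\sigma)<\infty$. We also note that Theorem 3.2 b), like the method of [11], may produce very large output weights.
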